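# Nearly Uniformly Most Powerful Screening For High-Dimensional Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the test behind nonparametric feature selection for clustering: does a density on $[0,1]$ have more than $m$ modes? We give a penalized likelihood ratio test that is valid for a sample of size $n$ and takes $O(n^3)$ operations. Suppose the true density has at most $k$ modes and is bounded by $n$. With high probability, if any given valid test reports the $p$-value $e^{-t}$, ours reports at most $\exp\{-t+O(k\log n+(k\log n)^{2/3}t^{1/3})\}$. This holds even if the competitor knows the true density. For testing unimodality, the order of this loss is optimal when $k\log n\le t\le\sqrt n$. If the density also lies between fixed positive constants and $\log(1/\alpha)\gg(k\log n)^7$, the test is asymptotically uniformly most powerful at level $\alpha$.

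We then find the sharp threshold for selecting at most $n$ such multimodal features out of $d$, when $\log d\gg k\log n+\log^2n$. Against the worst unimodal noise features, the threshold is $nK=\log d$, where $K$ is the smallest Kullback–Leibler distance from a relevant marginal to the unimodal densities.

## 1 Introduction

Azizyan, Singh and Wasserman (2014) select features for clustering by applying the dip test to each marginal. Their guarantee rests on a *marginal signature*: every relevant marginal must have a dip of larger order than $\sqrt{\log(nd)/n}$. They ask whether this assumption can be relaxed or shown to be necessary.

To find out how faint a marginal signature can be, we need the best possible test of multimodality. There is no obvious reason for one to exist. Both hypotheses are infinite-dimensional, the null is not convex, and a test tuned to shallow valleys may miss small clusters. We show that, at the small levels used in high-dimensional screening, one test is nearly best against all bounded alternatives with few modes.

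*Contributions.* We analyze the nonparametric likelihood ratio for the number of modes. The alternatives are densities on $[0,1]$ that are bounded by $n$ and have at most $k$ modes. No smoothness is assumed, and the test does not know $k$.

1. On the observed sample, its log $p$-value is with high probability within an explicit loss of that of any valid competitor. For unimodality we prove a matching lower bound over the range stated in the abstract.
2. For densities between fixed positive constants and $\log(1/\alpha)\gg(k\log n)^7$, it uniformly approaches the best power attainable at the same level and sample size.
3. When $\log d\gg k\log n+\log^2 n$ and at most $n$ features are relevant, we obtain the necessary and sufficient strength of the marginal signature, including the constant.

The third result answers the quantitative part of their question. We do not treat relevant features whose marginals are unimodal.

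*Related Work.* The classical tests are due to Silverman (1981), Hartigan and Hartigan (1985), and Müller and Sawitzki (1991). Chan and Hall (2010) use excess mass for screening. Dümbgen and Walther (2008) give finite-sample multiscale tests that detect increases and decreases of a density optimally in a minimax sense. Our comparison is with every valid test at each individual alternative.

Optimality of likelihood ratio tests at vanishing levels goes back to Hoeffding (1965) for multinomials and Kallenberg (1978) for exponential families. Inglot, Kallenberg and Ledwina (2000) study such properties for goodness-of-fit tests. The difficulty here is that a piecewise monotone fit can overfit the log-likelihood by order $n^{1/3}$, which may far exceed the signal. We show that the overfitting cancels between the two hypotheses. A related cancellation underlies the pointwise tests of Banerjee and Wellner (2001).

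Two ingredients are known. Kullback–Leibler projection onto monotone densities is given by a concave majorant (Patilea 2001). The ratio of a density to its projection has null expectation at most one (Grünwald, de Heide and Koolen 2024). Wang and Ramdas (2026) develop such e-values and sequential tests for monotonicity and unimodality, mainly for discrete data.

*Notation:* $C,c$ are positive universal constants that may change from line to line, and $C_B,c_B$ depend only on $B$. We assume $n\ge7$ and write $x_+=\max(x,0)$,
$$b=n^4,\qquad \psi(y)=e^y-1-y,\qquad \Delta_k(t)=k\log n+(k\log n)^{2/3}t_+^{1/3}.$$
Subadditivity of the cube root and Young's inequality show that for every $A$ there is an $A'$, depending only on $A$, with
$$A\Delta_k(y)\le A'\Delta_k(x)+\tfrac12(y-x)_+\qquad\text{for all real }x,y.\tag{1}$$

## 2 Modes and Valid Scores

A function on an interval, or a finite sequence, has *at most $k$ modes* if its domain splits into $2k$ consecutive, possibly empty intervals on which it is alternately nondecreasing and nonincreasing. It has *$r$ pieces* if its domain splits into at most $r$ intervals on which it is monotone. Thus $k$ modes imply $2k$ pieces, and $r$ pieces imply at most $r$ modes. Let $\mathcal U_k$ be the set of densities on $[0,1]$, possibly unbounded, with at most $k$ modes.

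Averaging over consecutive intervals does not create modes. Indeed, if the averages have more than $m$ modes, splitting them greedily into runs gives a subsequence $a_0>a_1<a_2>\cdots<a_{2m}$. In the corresponding intervals, choose points where the function is alternately at least and at most its average. The function has the same zigzag at these points, which is impossible with at most $m$ modes.

Let $Z_1,\dots,Z_n$ be a sample from $p$. We test $H_0:p\in\mathcal U_m$. A real statistic $W$, possibly randomized, is a *valid score* if
$$\mathbb P_f(W\ge u)\le e^{-u}\qquad\text{for all }u>0\text{ and }f\in\mathcal U_m.$$
In other words, $e^{-W}$ is a $p$-value. A level $\alpha$ test gives the valid score $\log(1/\alpha)\,I(\text{reject})$.

We measure distance from unimodality by
$$K(p)=\inf_{q\in\mathcal U_1}\mathrm{KL}(p\|q),\qquad H^2(p)=\inf_{q\in\mathcal U_1}\int(\sqrt p-\sqrt q)^2 .$$

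## 3 The Method

The data are independent copies $X_1,\dots,X_n$ of a random vector in $[0,1]^d$ with marginal densities $p_1,\dots,p_d$.

1. (Screening) For each feature $j$, compute the score $\hat W_j$ below with $m=1$. Let $R=\{j:\hat W_j\ge\log(nd)\}$.
2. (Mode Clustering) Run mode clustering on the features in $R$, as in Azizyan, Singh and Wasserman (2014).

### 3.1 The Multimodality Test

Order the sample and put $Z_{(0)}=0$. Call $I_i=(Z_{(i-1)},Z_{(i)}]$ the $i$th *cell* and let $D_i$ be its length. Let $\Lambda_k$ be the set of sequences in $[1/b,b]^n$ with at most $k$ modes. Define
$$\ell(\lambda)=\sum_{i=1}^n(\log\lambda_i-n\lambda_iD_i),\qquad T_k=\max_{\Lambda_k}\ell-\max_{\Lambda_m}\ell,$$
$$\hat W=\max_{k>m}\{T_k-100\,\Delta_k(T_k)\}.$$
The level $\alpha$ test rejects when $\hat W\ge\log(1/\alpha)$.

### 3.2 Computation

On a block of indices, the best monotone $\lambda$ is the pool-adjacent-violators solution clipped to $[1/b,b]$. One pass from each starting index gives the optimal values of all blocks in $O(n^2)$ operations. Dynamic programming over block endpoints then gives all the $T_k$ in $O(n^3)$ operations, since $\Lambda_k=\Lambda_n$ for $k\ge n$.

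## 4 Theory

### 4.1 Assumptions

**(A1) (Modes)** $p\in\mathcal U_k$ and $p\le n$.

**(A2) (Bounded Ratio)** $1/B\le p\le B$ on $[0,1]$.

**(A3) (Features)** There is a set $S$ of $s\le n$ relevant features. If $j\in S$, then $p_j$ satisfies (A1) and is not unimodal. If $j\notin S$, then $p_j\in\mathcal U_1$.

### 4.2 Discussion of the Assumptions

All densities, as well as $k$, $s$ and $d$, may change with $n$. Assumption (A1) allows jumps, empty gaps and clusters of vanishing mass. Assumption (A2) is needed only for the second part of Theorem 1.

Assumption (A3) is the qualitative form of the marginal signature. It allows arbitrary dependence among the features, and it places no bound on the irrelevant marginals.

### 4.3 Main Result

**Theorem 1.** *Let $1\le m<k$. The score $\hat W$ is valid. Moreover:*

1. *(Every competitor.) Assume (A1). For every valid score $W$, which may be chosen with knowledge of $p$,*
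$$\mathbb P_p\big(\hat W\ge W-C\Delta_k(W)\big)\ge1-6n^{-3}.$$

2. *(Same level and sample size.) Assume (A1) and (A2). For every $\alpha\in(0,1)$ and every test $\phi$ of level $\alpha$ over $\mathcal U_m$,*
$$\mathbb E_p\phi-\mathbb P_p\big(\hat W\ge\log(1/\alpha)\big)\le C_B\left(\frac{(k\log n)^7}{\log(1/\alpha)}\right)^{1/6}.$$

3. *(The loss is necessary.) Let $m=1$, $n\ge C$ and $k\log n\le t\le\sqrt n$. For every valid score $W$ there are a density $p\in\mathcal U_k$ with $1/4\le p\le2$ and a valid score $W'$ such that*
$$\mathbb P_p\big(ct\le W'\le Ct\ \text{ and }\ W\le W'-c\Delta_k(t)\big)\ge1/2.$$

The first and third statements identify $\Delta_k$ as the price of not knowing the alternative. It grows like $t^{1/3}$. Under (A2), a log-likelihood ratio of size $t$ fluctuates by order $t^{1/2}$, which is why the price disappears from the power function in the second statement.

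**Theorem 2.** *Assume (A3). Then $\mathbb P(R\subset S)\ge1-1/n$. Moreover:*

1. *If $n\min_{j\in S}H^2(p_j)\ge C(\log d+k\log n)$, then $\mathbb P(R=S)\ge1-2/n$.*

*Now fix $\epsilon\in(0,1)$ and let $n\to\infty$ with $\log d/(k\log n+\log^2n)\to\infty$.*

2. *If $n\min_{j\in S}K(p_j)\ge(1+\epsilon)\log d$, then $\mathbb P(R=S)\ge1-2/n$ for large $n$.*

3. *Suppose $n\min_{j\in S}K(p_j)\le(1-\epsilon)\log d$. For every selection rule, marginal or not, there are distributions satisfying (A3) under which its probability of selecting $S$ tends to zero. They have independent features and the same $s$ relevant marginals, possibly in other positions.*

When $R=S$, the method returns the same clusters as an oracle that runs mode clustering on $S$. So in parts 1 and 2, any clustering loss with values in $[0,1]$ has expectation within $2/n$ of the oracle's.

Since $H(p)\ge\mathrm{Dip}(p)$, the original dip condition implies the condition in part 1 for fixed $k$ and large $n$. Section 6 shows that the new condition can be much weaker.

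## 5 Proofs

### 5.1 Projections

For a partition $\tau$ into $2m$ consecutive intervals, let $\mathcal C_\tau$ be the set of nonnegative integrable functions that are alternately nondecreasing and nonincreasing on these intervals.

**Lemma 3.** *Let $g\ge0$ be a bounded function on a bounded interval with at most $k$ modes, where $k\ge m$. For each $\tau$ there are $h\in\mathcal C_\tau$, with values in $[\inf g,\sup g]$, and disjoint open intervals $J_l$ such that:*

*(a) $h$ is the average of $g$ on each $J_l$, and $h=g$ almost everywhere else.*

*(b) $\int_{J_l}(g-h)f\le0$ for every $l$ and every $f\in\mathcal C_\tau$.*

*(c) There is a refinement of $\tau$ into at most $16k$ intervals on which $g$ is monotone, each of them either inside some $J_l$ or disjoint from all the $J_l$.*

*If $g$ is constant on cells and $\tau$ consists of unions of cells, then the $J_l$ are unions of cells up to endpoints.*

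We call $h$ the *projection* of $g$.

**Proof.** Consider an interval of $\tau$ of nonincreasing type; the other type is symmetric. Let $F$ be a primitive of $g$, let $\bar F$ be its least concave majorant, and let $h=\bar F'$. Take the $J_l$ to be the components of $\{\bar F>F\}$. On each of them $\bar F$ is affine and agrees with $F$ at the endpoints. This gives (a).

The integral of $g-h$ over any initial segment of $J_l$ is nonpositive. The upper level sets of a nonincreasing $f$ are initial segments. This gives (b).

At most $2k-1$ of the $J_l$ meet two pieces of $g$. Each of the others lies in one of the at most $2k+2m$ intervals cut out by $\tau$ and the pieces of $g$. If $F$ is concave on such an interval, it contains no $J_l$, because $F$ lies above its chords. If $F$ is convex there, it contains at most one, because $\bar F-F$ is concave.

So there are at most $6k$ intervals $J_l$, and they split the domain into at most $12k+1$ intervals. Refining by $\tau$ and the pieces of $g$ gives (c). Finally, if $F$ is affine on a cell, then $\bar F-F$ is concave and nonnegative there. It is therefore either zero or positive throughout the interior of the cell. $\Box$

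**Lemma 4.** *Let $g:[0,1]\to[b^{-2},b^2]$ have $r$ pieces and put $g_i=\inf_{I_i}g$. Then $(g_i)$ has $2r$ pieces and*
$$\sum_i\log g(Z_i)\le\sum_i\log g_i+Cr\log n .$$

**Proof.** The cells inside one piece give a monotone run, and at most $r-1$ cells remain. The difference of the sums is at most the total variation of $\log g$, which is at most $2r\log b^4$. $\Box$

### 5.2 The Level

Let $u_i$ be the probability of $I_i$ under the sampling density, and let $u_{n+1}=1-\sum_{i\le n}u_i$. These are uniform spacings. Take an independent $\Gamma\sim\mathrm{Gamma}(n+1)$. Then the $E_i=\Gamma u_i$ are independent standard exponentials with sum $\Gamma$. Define
$$G_r=\sup\Big\{\sum_{i=1}^n\big[\log w_i-(w_i-1)E_i\big]:\ w\in(0,b^3]^n\text{ has }r\text{ pieces}\Big\}.$$

**Lemma 5.** *For $t\ge0$, $\ \mathbb P(G_r\ge t)\le\exp\{-t+2(21r\log n)^{2/3}t^{1/3}\}$.*

The proof is in the appendix. The next lemma reduces every null density to this one bound.

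**Lemma 6.** *If the sampling density $f$ is in $\mathcal U_m$, then $T_k\le G_{16k}$ for all $k>m$. Consequently $\hat W$ is valid.*

**Proof.** Identify sequences with step functions on the cells. The averages $\bar f_i=u_i/D_i$ have at most $m$ modes. So $\bar f\in\mathcal C_\tau$ for some $\tau$ made of unions of cells.

Let $\lambda$ maximize $\ell$ over $\Lambda_k$. Its projection $h$ belongs to $\Lambda_m$. By Lemma 3, the ratio $w=\lambda/h$ is at most $b^2$ and has $16k$ pieces. Writing $h_{J_l}$ for the value of $h$ on $J_l$, the same lemma gives
$$\sum_i(\lambda_i-h_i)D_i=0,\qquad \sum_i(w_i-1)u_i=\sum_l\frac1{h_{J_l}}\int_{J_l}(\lambda-h)\bar f\le0 .$$
Hence
$$T_k\le\ell(\lambda)-\ell(h)=\sum_i\log w_i\le\sum_i\big[\log w_i-(w_i-1)E_i\big]\le G_{16k}.$$

Given $u>0$, let $t_k$ be the smallest $t\ge0$ with $t-100\Delta_k(t)=u$. Since $2(21\cdot16)^{2/3}<100$, Lemma 5 gives
$$\mathbb P_f(\hat W\ge u)\le\sum_{k>m}\mathbb P(G_{16k}\ge t_k)\le e^{-u}\sum_{k>m}n^{-100k}\le e^{-u}.\qquad\Box$$

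### 5.3 The Power

For a density $q$, write $L_q=\sum_i\log(p/q)(Z_i)$. Put $\tilde p=(1-1/b)p+1/b$.

**Lemma 7.** *Assume (A1). There is a nonrandom set $\mathcal Q\subset\mathcal U_m$ of at most $n^{14m}$ densities, with values in $[\inf\tilde p,\sup\tilde p]$, with the following property. Let $L^*=\min_{q\in\mathcal Q}L_q$. With probability at least $1-5n^{-3}$,*
$$\hat W\ge x-C\Delta_k(x)\qquad\text{for all }x\le L^*_+ .$$

**Proof.** Let $\mathcal Q$ consist of the projections of $\tilde p$ for all $\tau$ whose cut points are multiples of $n^{-6}$. We first suppose that the sample comes from $\tilde p$. Since $\tilde p\le n$, a union bound shows that all $D_i>n^{-6}$, except with probability $n^{-3}$.

*Step 1: repair the null fit.* Let $\hat\lambda$ maximize $\ell$ over $\Lambda_m$. Let $\hat f$ be its step function, extended by $1/b$ to the rest of $[0,1]$. A change of direction can be placed anywhere inside the step at which it occurs, and every cell has a grid point in its interior. So $\hat f\in\mathcal C_\tau$ for one of our partitions $\tau$.

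Let $q\in\mathcal Q$ and $J=\bigcup_lJ_l$ correspond to this $\tau$. Define
$$g=\begin{cases}\tilde p&\text{on }J\\ \hat f&\text{off }J,\end{cases}\qquad\qquad w=\begin{cases}\hat f/q&\text{on }J\\ 1&\text{off }J.\end{cases}$$
Both functions have $16k$ pieces. Also $1/b\le g\le b$ and $b^{-2}\le w\le b^2$. Almost surely, $g/\hat f=\tilde p/(qw)$ at all sample points. Since $q$ is constant on each $J_l$, Lemma 3(b) gives
$$\int(w-1)\tilde p\le\int_J(\hat f-\tilde p)=\int(\hat f-g).$$
Write $\mathcal L(g)=\sum_i\log g(Z_i)-n\int g$. It follows that
$$\mathcal L(g)-\mathcal L(\hat f)\ge\sum_i\log\frac{\tilde p}{q}(Z_i)-\Xi,\qquad\text{where }\ \Xi=\sum_i\log w(Z_i)-n\int w\tilde p+n .$$

*Step 2: bound $\Xi$.* Let $w_i=\inf_{I_i}w$ and $w_i'=nw_i/\Gamma$. We use Lemma 4, the inequality $\int w\tilde p\ge\sum_iw_iu_i$, and $n\log(\Gamma/n)\le\Gamma-n$. These give
$$\Xi\le\sum_{i=1}^n\big[\log w_i'-(w_i'-1)E_i\big]+E_{n+1}+Ck\log n .$$
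If $\Gamma\ge n^{-3}$, then $w'\le b^3$ and the sum is at most $G_{32k}$. Each of the events
$$\Gamma\ge n^{-3},\qquad E_{n+1}\le3\log n,\qquad G_{32k}\le Ck\log n$$
fails with probability at most $n^{-3}$, the last by Lemma 5. When they all hold, $\Xi\le Ck\log n$.

*Step 3: conclude.* By Lemma 4, the sequence $(\inf_{I_i}g)$ lies in $\Lambda_{32k}$, and its value of $\ell$ is at least $\mathcal L(g)-Ck\log n$. Also $\ell(\hat\lambda)\le\mathcal L(\hat f)+1$. So, with probability at least $1-4n^{-3}$,
$$T_{32k}\ge\min_{q\in\mathcal Q}\sum_i\log\frac{\tilde p}q(Z_i)-Ck\log n .$$
Sampling from $p$ changes the probability of this event by at most $n/b=n^{-3}$. Moreover $\sum_i\log p(Z_i)\le\sum_i\log\tilde p(Z_i)+1$.

Put $T=T_{32k}$. Since $T\ge0$, we obtain $T\ge L^*_+-Ck\log n$. For $x\le L_+^*$, inequality (1) now gives
$$\hat W\ge T-3200\Delta_k(T)\ge\min(T,x)-C\Delta_k(x)\ge x-C\Delta_k(x).\qquad\Box$$

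We also need two elementary facts about likelihood ratios.

**Lemma 8.** *Let $P\ll Q$ and $L=\log(dP/dQ)$. Suppose $Q(W\ge u)\le e^{-u}$ for all $u\ge0$. Then, for $x,y\ge0$,*
$$P(W>L_++x,\ L\le y)\le(y+2)e^{1-x}.$$

**Proof.** The part of the event with $L\le0$ has probability at most $e^{-x}$. For $1\le i\le\lceil y\rceil$, the part with $i-1<L\le i$ has probability at most $e^iQ(W>i-1+x)\le e^{1-x}$. $\Box$

**Lemma 9.** *Let $Z\sim p$, $Y=\log(p/q)(Z)$ and $\kappa=\mathrm{KL}(p\|q)$. If $Y\le y$ for some $y\ge0$, then for $0\le\theta\le1$,*
$$\mathbb EY^2\le(2+y)\kappa,\qquad \mathbb Ee^{-\theta Y}\le1-\theta\kappa+\theta^2(1+y/2)\kappa .$$

**Proof.** We have $\mathbb E\psi(-Y)\le\kappa$ and $\mathbb Ee^{-\theta Y}=1-\theta\kappa+\mathbb E\psi(-\theta Y)$. For $x\le0$, use $x^2\le2\psi(-x)$ and $\psi(-\theta x)\le\theta^2\psi(-x)$. For $0\le x\le y$, use $x^2\le(2+x)\psi(-x)$ and $\psi(-\theta x)\le\theta^2x^2/2$. $\Box$

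### 5.4 Proof of Main Theorem

Validity is Lemma 6, and the third statement is proved in the appendix.

*First statement.* Every $q\in\mathcal Q$ is a null density, and $L_q\le5n\log n$. Lemma 8 and a union bound over $\mathcal Q$ give $W\le L^*_++Cm\log n$, except with probability $n^{-3}$. Apply Lemma 7 with $x=W-Cm\log n$.

*Second statement.* We use the following consequence of Proposition 2.1 and Lemma A.1 (Nazarov's inequality) of Chernozhukov, Chetverikov and Kato (2017). Let $\xi_1,\dots,\xi_n$ be i.i.d. vectors in $\mathbb R^N$ whose coordinates have mean zero, variance one and absolute value at most $\beta$. Let $V=n^{-1/2}\sum_i\xi_i$. For $y\in\mathbb R^N$ and $a>0$, with inequalities read coordinatewise,
$$\mathbb P(V\ge y-a)-\mathbb P(V\ge y+a)\le Ca\sqrt{\log(Nn)}+C\left(\frac{\beta^2\log^7(Nn)}n\right)^{1/6}.\tag2$$

Let $t=\log(1/\alpha)$. We may assume $t\ge(k\log n)^7$, since otherwise the claim is trivial. By (A2), every $q\in\mathcal Q$ lies in $[1/B,B]$. So $Y_q=\log(p/q)(Z)$ satisfies $|Y_q|\le2\log B$.

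Suppose first that $n\,\mathrm{KL}(p\|q)\le t/2$ for some $q\in\mathcal Q$. A change of measure, Lemma 9 and Chebyshev's inequality give
$$\mathbb E_p\phi\le\mathbb P_p(L_q>3t/4)+e^{3t/4}\alpha\le C_B/t,$$
which suffices.

Otherwise $\mathrm{KL}(p\|q)>t/(2n)$ for all $q\in\mathcal Q$. In particular, $t\le C_Bn$. The variable $e^{-Y_q}$ has mean one and lies in $[B^{-2},B^2]$. Therefore
$$\mathrm{KL}(p\|q)=\mathbb E\psi(-Y_q)\le C_B\mathrm{Var}(e^{-Y_q})\le C_B\mathrm{Var}(Y_q),$$
and so $\mathrm{Var}(Y_q)\ge c_Bt/n$.

Let $\rho=C\Delta_k(t)$ with $C$ large. For each $q\in\mathcal Q$ we have $\mathbb E_p[\phi\,I(L_q<t-\rho)]\le e^{t-\rho}\alpha=e^{-\rho}$. Summing over $\mathcal Q$,
$$\mathbb E_p\phi\le\mathbb P_p(L^*\ge t-\rho)+n^{-3}.$$
On the other hand, Lemma 7 with $x=t+\rho$ and inequality (1) give
$$\mathbb P_p(\hat W\ge t)\ge\mathbb P_p(L^*\ge t+\rho)-5n^{-3}.$$

Apply (2) to the standardized variables $(Y_q)_{q\in\mathcal Q}$. We may take $\beta=C_B\sqrt{n/t}$ and $a=C_B\rho/\sqrt t$, and we have $\log(Nn)\le Ck\log n$. Both terms in (2) are then at most $C_B(k\log n)^{7/6}t^{-1/6}$. So is $6n^{-3}$, because $t\le C_Bn$. $\Box$

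### 5.5 Screening

We prove Theorem 2. Validity and a union bound give $\mathbb P(R\not\subset S)\le1/n$. For parts 1 and 2, it is enough to show that each $j\in S$ is missed with probability at most $6n^{-3}$, since $6sn^{-3}\le1/n$. Apply Lemma 7 with $p=p_j$ and $m=1$.

*Part 1.* For $q\in\mathcal Q$, Markov's inequality gives
$$\mathbb P(L_q\le x)\le e^{x/2}\Big(\int\sqrt{pq}\Big)^n\le e^{(x-nH^2(p))/2}.$$
Take $x=nH^2(p)-34\log n$. Then $L^*>x$ except with probability $n^{-3}$. Lemma 7 and (1) give $\hat W_j\ge x/2-Ck\log n\ge\log(nd)$.

*Part 2.* Use Lemma 9 with $y=5\log n$ and $\theta=\epsilon/(4+2y)$. For $x=(1+\epsilon/4)\log d$ and large $n$,
$$\mathbb P(L_q\le x)\le\exp\{-\theta[(1-\epsilon/4)nK(p)-x]\}\le\exp\{-\theta\epsilon(\log d)/4\}\le n^{-17}.$$
Again $L^*>x$ except with probability $n^{-3}$. Since $\Delta_k(x)=o(\log d)$, Lemma 7 gives $\hat W_j\ge\log(nd)$.

*Part 3.* Let $p$ be a relevant marginal with $nK(p)\le(1-\epsilon)\log d$. Choose a unimodal density within $1/n$ of the infimum defining $K(p)$. Mix it with the uniform density, giving the latter weight $1/n$. The result $q$ is unimodal and satisfies $p/q\le n^2$ and $n\,\mathrm{KL}(p\|q)\le nK(p)+3$.

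By Lemma 9, $\mathrm{Var}(L_q)\le C\log n\log d$. Hence $\mathbb P_p(L_q>x)\to0$ for $x=(1-\epsilon/2)\log d$.

Take independent features, and fix the positions of the other $s-1$ relevant marginals. Under $P_0$, the remaining $N=d-s+1$ features have density $q$. Under $P_j$, the $j$th of them has density $p$ instead, and the relevant set is $S_j$. For any rule $\hat S$,
$$\frac1N\sum_jP_j(\hat S=S_j)\le\mathbb P_p(L_q>x)+\frac{e^x}N\sum_jP_0(\hat S=S_j)\le o(1)+\frac{e^x}N .$$
This tends to zero because $N\ge d/2$ for large $n$. $\Box$

## 6 Examples

*A small cluster.* Let $p=(1-\delta)f_0+\delta f_1$ with $\delta\le1/2$. Here $f_0$ and $f_1$ are fixed bounded unimodal densities supported on $[0,1/3]$ and $[2/3,1]$. Since $\mathrm{Dip}(p)\le\delta$, the dip condition requires $n\gg\delta^{-2}\log(nd)$.

A unimodal law $Q$ gives the middle third at least as much mass as one of the outer thirds, say $A$. Therefore
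$$\int(\sqrt p-\sqrt q)^2\ge Q(A)+\big(\sqrt{P(A)}-\sqrt{Q(A)}\big)^2\ge P(A)/2\ge\delta/2 .$$
By Theorem 2, $n\ge C\delta^{-1}\log(nd)$ observations suffice.

*A shallow valley.* Let $q_\tau$ be the projection of $p$. Lemma 3 gives $\int_{\{p>0\}}fp/q_\tau\le1$ for every density $f\in\mathcal C_\tau$. By Jensen's inequality, $K(p)=\inf_\tau\mathrm{KL}(p\|q_\tau)$.

Now let $p$ equal $1+\delta$ on the outer thirds and $1-2\delta$ on the middle third, with $\delta\to0$. A cut at $1/3+x$, where $0\le x\le1/3$, gives
$$\int(p-q_\tau)^2=9\delta^2\{\omega(x)+\omega(1/3-x)\},\qquad\omega(x)=\frac{x}{1+3x}.$$
Other cuts give the same projection as $x=0$ or $x=1/3$. By concavity the minimum is at these endpoints, so $K(p)=(3/4+o(1))\delta^2$. In the regime of Theorem 2, the sharp threshold is $n\delta^2=\frac43\log d$.

## 7 Conclusion

For bounded densities with few modes, and at small levels, one likelihood ratio test nearly matches every valid test of multimodality. This determines the marginal signature needed in very high dimensions. Three issues remain.

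1. Our constants are far too conservative for moderate samples. A practical version needs a tighter calibration.
2. When $d$ is polynomial in $n$, the loss $k\log n$ is no longer negligible next to $\log d$. We do not know the sharp selection constant there.
3. The proof uses concave majorants on the line. It does not extend directly to the modes of a joint density.

## References

[1] Azizyan, M., Singh, A. and Wasserman, L. (2014). Feature selection for high-dimensional clustering. arXiv:1406.2240.

[2] Abramson, J. and Pitman, J. (2011). Concave majorants of random walks and related Poisson processes. *Combinatorics, Probability and Computing*, 20, 651–682.

[3] Banerjee, M. and Wellner, J. (2001). Likelihood ratio tests for monotone functions. *Annals of Statistics*, 29, 1699–1731.

[4] Chan, Y. and Hall, P. (2010). Using evidence of mixed populations to select variables for clustering very high-dimensional data. *Journal of the American Statistical Association*, 105, 798–809.

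[5] Chernozhukov, V., Chetverikov, D. and Kato, K. (2017). Central limit theorems and bootstrap in high dimensions. *Annals of Probability*, 45, 2309–2352.

[6] Dümbgen, L. and Walther, G. (2008). Multiscale inference about a density. *Annals of Statistics*, 36, 1758–1785.

[7] Grünwald, P., de Heide, R. and Koolen, W. (2024). Safe testing. *Journal of the Royal Statistical Society B*, 86, 1091–1128.

[8] Hartigan, J. A. and Hartigan, P. M. (1985). The dip test of unimodality. *Annals of Statistics*, 13, 70–84.

[9] Hoeffding, W. (1965). Asymptotically optimal tests for multinomial distributions. *Annals of Mathematical Statistics*, 36, 369–401.

[10] Inglot, T., Kallenberg, W. and Ledwina, T. (2000). Vanishing shortcoming and asymptotic relative efficiency. *Annals of Statistics*, 28, 215–238.

[11] Kallenberg, W. (1978). *Asymptotic Optimality of Likelihood Ratio Tests in Exponential Families*. Mathematical Centre Tracts 77.

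[12] Müller, D. W. and Sawitzki, G. (1991). Excess mass estimates and tests for multimodality. *Journal of the American Statistical Association*, 86, 738–746.

[13] Patilea, V. (2001). Convex models, MLE and misspecification. *Annals of Statistics*, 29, 94–123.

[14] Silverman, B. (1981). Using kernel density estimates to investigate multimodality. *Journal of the Royal Statistical Society B*, 43, 97–99.

[15] Spitzer, F. (1956). A combinatorial lemma and its application to probability theory. *Transactions of the American Mathematical Society*, 82, 323–339.

[16] Wang, H. and Ramdas, A. (2026). E-values and sequential power-one tests for monotonicity and unimodality. arXiv:2604.20612.

## Appendix

**Proof of Lemma 5.** We use a classical fact (Spitzer 1956; Abramson and Pitman 2011). Consider the greatest convex minorant of a random walk with $N$ i.i.d. continuous steps. The unordered lengths and increments of its linear faces can be generated as follows. Take the cycle lengths of a uniform permutation of $N$ objects, and give each cycle of length $v$ an independent sum of $v$ steps.

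Fix a block of $N\le n$ indices on which $w$ is nonincreasing. The other direction follows by reversing the block. Form the convex minorant of the partial sums of the $E_i$ in the block.

On a face of length $v$ and slope $\bar E$, the partial sums of $E_i-\bar E$ are nonnegative and end at zero. Summation by parts gives $\sum w_i(E_i-\bar E)\ge0$. So the face contributes at most $v\gamma(\bar E)$ to the sum defining $G_r$, where
$$\gamma(x)=\max_{0<z\le b^3}\{\log z-(z-1)x\}\ge0 .$$

Fix $0<a\le1$. Let $M_v=\mathbb E\exp\{(1-a)v\gamma(\bar E_v)\}$, where $\bar E_v$ is the mean of $v$ standard exponentials. A permutation has $c_v$ cycles of each length $v$ with probability $\prod_v1/(v^{c_v}c_v!)$. Hence the largest contribution $G$ of the block satisfies
$$\mathbb Ee^{(1-a)G}\le\sum_{\sum vc_v=N}\ \prod_v\frac{(M_v/v)^{c_v}}{c_v!}\le\exp\Big(\sum_{v\le n}\frac{M_v}v\Big).$$

When $\bar E_v<b^{-3}$, the maximum in $\gamma$ is at $z=b^3$. This event contributes at most $\mathbb E[z^ve^{-(z-1)v\bar E_v}]=1$ to $M_v$. Otherwise $\gamma(\bar E_v)=\psi(\log\bar E_v)$. By Stirling's inequality, the density of $\log\bar E_v$ is
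$$\frac{v^ve^{-v}}{(v-1)!}\,e^{-v\psi(y)}\le\tfrac12\sqrt v\,e^{-v\psi(y)} .$$
Also $\sum_{v\le n}v^{-1/2}e^{-xv}\le\min(2\sqrt n,\sqrt{\pi/x})$ for $x>0$. Therefore
$$\sum_{v\le n}\frac{M_v}v\le2\log n+\frac12\int_{-12\log n}^\infty\min\left(2\sqrt n,\sqrt{\frac\pi{a\psi(y)}}\right)dy .$$

We have $\psi(y)\ge y^2/3$ for $|y|\le1$, $\psi(y)\ge|y|/3$ for $y\le-1$, and $\psi(y)\ge e^y/4$ for $y\ge1$. Split the integral at $|y|=n^{-1/2}$ and $|y|=1$. It is at most
$$4+a^{-1/2}\big(3.1\log n+21.3\sqrt{\log n}+4.4\big)\le33a^{-1/2}\log n .$$

There are at most $(2n+2)^r\le n^{2r}$ choices of $r$ blocks and their directions. For each choice the blocks are independent. So $\log\mathbb Ee^{(1-a)G_r}\le x/\sqrt a$ with $x=21r\log n$, and
$$\mathbb P(G_r\ge t)\le\exp(-t+at+x/\sqrt a).$$
If $t\ge x$, take $a=(x/t)^{2/3}$. If $t<x$, the claimed bound is at least one. $\Box$

**Proof of Theorem 1, part 3.** We hide order $\Delta_k(t)$ independent bits in a density with at most $k$ modes. All $o(1)$ terms are uniform in $k$ and $t$, and $\asymp$ hides universal constants.

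*The alternatives.* Let $q=2$ on $[0,1/3)$ and $q=1/2$ on $[1/3,1]$. Put
$$r=k-1,\qquad z=\lfloor\tfrac18\log_2n\rfloor,\qquad v=\lceil(t/(rz))^{1/3}\rceil,\qquad\epsilon^2=rv^3/n .$$
Since $t\ge rz$, we have $rzv^3\asymp t$.

Split $[2/3,1]$ into $r$ equal *ramps*. Split each ramp, from left to right, into zones $l=1,\dots,z$ with lengths proportional to $4^{-l}$. Split each zone into $v$ equal blocks. The total number of blocks is $N=rzv\asymp\Delta_k(t)$.

Let $\delta_l=2^l\epsilon/v$. Give block $i=0,\dots,v-1$ of zone $l$ the height $(v+i)\delta_l$. For each block $A$, choose a bit $\sigma_A\in\{0,1\}$. Lower the left half of the block and raise the right half by $\sigma_A\delta_l/4$. The height remains nondecreasing on each ramp, because $\delta_l/4+\delta_{l+1}/4\le\delta_l$.

Let $\eta_\sigma$ be the height minus its average over the ramp, with $\eta_\sigma=0$ on $[0,2/3)$. Then $p_\sigma=q(1+\eta_\sigma)$ has at most $k$ modes and integrates to one. On each ramp, the average height is $O(\epsilon)$ and the average squared height is of order $z\epsilon^2$. So, for large $n$,
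$$|\eta_\sigma|\le C2^z\epsilon\le Cn^{-1/8},\qquad n\int\eta_\sigma^2q\asymp nz\epsilon^2\asymp t .$$
In particular $1/4\le p_\sigma\le2$. Under $p_\sigma$, the sum $L_\sigma=\sum_i\log(1+\eta_\sigma(Z_i))$ has mean of order $t$ and variance $O(t)$. Hence $ct\le L_\sigma\le Ct$ with probability $1-o(1)$.

*A score that knows $\sigma$.* Let $N_1,N_2$ count the observations in the first and second thirds of $[0,1]$. Define
$$W'_\sigma=\min(L_\sigma,n/32)\,I(N_1-N_2\ge n/4).$$
A unimodal $f$ is either nondecreasing on $[0,2/3)$ or nonincreasing on $(2/3,1]$. In the first case, Hoeffding's inequality gives $\mathbb P_f(N_1-N_2\ge n/4)\le e^{-n/32}$. In the second, $\int\eta_\sigma f\le0$ on every ramp, so $\mathbb E_fe^{L_\sigma}\le1$. Thus $W'_\sigma$ is valid. Under $p_\sigma$ we have $\mathbb E(N_1-N_2)=n/2$, so $W'_\sigma=L_\sigma$ with probability $1-o(1)$.

*The cost of not knowing $\sigma$.* Draw $\sigma$ uniformly and then sample from $p_\sigma$. The log-likelihood ratio of this mixture against $q$ is
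$$M=\log\Big(2^{-N}\sum_{\sigma'}e^{L_{\sigma'}}\Big).$$
The block counts $N_A$ are independent of $\sigma$. Given these counts and $\sigma$, the right-half counts $x_A$ are independent with laws $\mathrm{Bin}(N_A,\frac12+\sigma_A\theta_A)$. In zone $l$,
$$\theta_A^2\asymp\delta_l^2=4^lrv/n,\qquad \mathbb EN_A\asymp\frac n{4^lrv}\ge cn^{1/4}.$$
By Chernoff's bound, $N_A\theta_A^2\ge c$ for all blocks with probability $1-o(1)$. Condition on such counts.

Let $\pi_{A,0},\pi_{A,1}$ be the two binomial mass functions. Their affinity satisfies
$$\sum_x\sqrt{\pi_{A,0}(x)\pi_{A,1}(x)}\le e^{-N_A\theta_A^2/2}\le1-c .$$
Moreover
$$e^{M-L_\sigma}=\prod_A\frac{\pi_{A,0}(x_A)+\pi_{A,1}(x_A)}{2\pi_{A,\sigma_A}(x_A)} .$$
By Cauchy–Schwarz, the conditional expectation of $e^{(M-L_\sigma)/2}$ is
$$\prod_A\sum_x\frac{\sqrt{\pi_{A,0}}+\sqrt{\pi_{A,1}}}2\sqrt{\frac{\pi_{A,0}+\pi_{A,1}}2}\le(1-c/2)^{N/2}.$$

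Markov's inequality gives $M\le L_\sigma-c'N$ with probability $1-o(1)$, for a small constant $c'$. Since $N\le Ct$, we may take $c'$ so small that $M_+\le L_\sigma-c'N\le Ct$ with probability $1-o(1)$.

The density $q$ is unimodal. So Lemma 8, applied to the mixture, gives $W\le M_++2\log t$ with probability $1-o(1)$. Finally, $\log t=o(N)$. Therefore, with probability $1-o(1)$,
$$ct\le W'_\sigma\le Ct\qquad\text{and}\qquad W\le W'_\sigma-c'N/2 .$$
This holds on average over $\sigma$, so it holds with probability at least $1/2$ for some fixed $\sigma$. $\Box$
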